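# A Short Convergence Proof for a Benders Algorithm with Early Stopping in Robust Optimization with Finitely Many Scenarios

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the convergence theorem of Hashemi Doulabi, Jaillet, Pesant and Rousseau for a Benders algorithm in which both the master problem and the subproblem may be stopped early. The setting is theirs: a finite set $\mathcal W$ of scenario vectors, a finite optimal value, and a margin $\varepsilon>0$ in the stopping conditions. The original proof rests on four lemmas and treats large and small optimality gaps separately. We obtain both of its iteration bounds from a single descent inequality. The bounds leave out one final iteration that only confirms optimality, and an example shows that they can fail by one if it is included. The same inequality improves the bound $|\mathcal W|(q+2)$ to $2|\mathcal W|+q$, where $q$ is the suboptimality at the first repeated scenario, divided by $\varepsilon$ and rounded down. The improved bound is attained for all $|\mathcal W|\ge 2$ and $q\ge 0$.

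*Key words*: Benders decomposition, two-stage robust optimization, stopping conditions, finite convergence.

## 1. Introduction

Robust optimization protects a decision against every realization of the data in a prescribed uncertainty set. In two-stage models, part of the decision can be postponed until the data are known (Ben-Tal et al. 2004). Such models are commonly solved by alternating between a master problem, which proposes a decision, and a subproblem, which looks for a bad scenario for that decision.

When the scenarios are finite in number and both problems are solved exactly, convergence is immediate, because the first repeated scenario closes the optimality gap. Exact solution is expensive, however, when both problems are mixed integer programs. Once the solver may be interrupted, a scenario can return many times while the gap stays open, and convergence needs a proof.

Hashemi Doulabi et al. (2021), henceforth HJPR, reduce a class of two-stage problems with block-diagonal recourse to a single stage. They solve the result by a Benders algorithm in which either program may stop once its incumbent beats the latest incumbent of the other by $\varepsilon$. Their main convergence result, Theorem 4, bounds the number of iterations needed to reach an exact optimum. Its proof uses four lemmas and occupies Sections EC.5–EC.9 of their electronic companion.

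In this work we prove that theorem directly, for finitely many scenarios and a finite optimal value. The idea is to look backward from a repeated scenario. The subproblem that returned it cannot have stopped early. If the gap is still open, the preceding master problem must have stopped early, and so the worst-case cost has just fallen by at least $\varepsilon$. Counting these falls gives both bounds of HJPR, and also a sharp additive bound. As we explain in Section 5, none of these bounds counts a last iteration whose subproblem only confirms optimality.

Section 2 discusses related work. Sections 3 and 4 describe the model and the algorithm. Section 5 states the stopping conditions and proves the convergence theorem, and Section 6 concludes. The electronic companion at the end contains the proof of the reformulation and the example showing sharpness. No proof relies on an outside result.

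## 2. Literature review

Interrupting the master problem in the method of Benders (1962) goes back at least to Geoffrion and Graves (1974). They stop it at a solution whose value is $\varepsilon$ below the best upper bound, solve the subproblem exactly, and obtain an $\varepsilon$-optimal solution. The principle that a repeated cut must be paid for by an improvement of $\varepsilon$ comes from their finiteness argument, and it underlies our proof too.

For two-stage robust problems, column-and-constraint generation (Zeng and Zhao 2013) also has inexact variants. Tsang et al. (2023) solve the master problem approximately and the subproblem exactly, and prove finite termination by means of a backtracking routine. Their proof also uses the fact that a repeated scenario puts the upper bound at or below the value of the master's incumbent. Goerigk et al. (2025) combine approximate master solutions with time limits on the second-stage problems. These results concern different algorithms and do not give the bounds considered here.

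The only earlier proof of those bounds that we know is that of HJPR, and we keep several of its ingredients. Inequalities (4) and (6) below are the parts of their Lemmas 1 and 4 that we need, and we derive each in a line or two. A descent by $\varepsilon$ appears in their Lemma 2, under the hypothesis that the current solution is more than $\varepsilon$ from optimal.

The difference lies in the direction of the argument. HJPR start from a repeated scenario and predict what the *next* master problem will do. This depends on how its optimal value compares with that of the subproblem and with the true optimum. It leads to two cases for a large gap (their Lemma 2), three cases for a small gap (their Lemma 3), and a count that joins the two regimes. We ask what the *previous* master problem did. While the gap is open there is only one possibility, so none of these cases arises.

## 3. Model and reformulation

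We keep the model labels of HJPR. The two-stage problem is

$$\text{(P1)}\qquad \min_{x\in\mathcal X}\Big(c_1^\intercal x+\max_{u\in\mathcal U}\ \min_{y\in\mathcal Y(x,u)}\ \sum_{k\in\mathcal K}c_{2k}^\intercal y_k\Big),$$

where $\mathcal U$ is finite and nonempty, $\mathcal K$ indexes the blocks of the recourse matrix, and

$$\mathcal Y(x,u)=\{y \mid y_k\in\mathcal Y_k,\ C_ky_k\le b_k-A_kx-B_ku \text{ for all } k\in\mathcal K\}.$$

The sets $\mathcal X$ and $\mathcal Y_k$ carry any bounds and integrality requirements. A point $x\in\mathcal X$ is feasible if $\mathcal Y(x,u)\ne\emptyset$ for every $u\in\mathcal U$. The reformulation requires some notation.

- $e_{ks}$, $s\in\mathcal S_k$: The distinct values of $B_ku$ as $u$ ranges over $\mathcal U$.
- $w(u)$: The binary vector with $w_{ks}(u)=1$ exactly when $B_ku=e_{ks}$.
- $\mathcal W$: The finite set $\{w(u)\mid u\in\mathcal U\}$.
- $\mathcal G_{ks}(x)$: The set $\{y_k\in\mathcal Y_k\mid C_ky_k\le b_k-A_kx-e_{ks}\}$.
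- $\mathcal Y'(x)$: The product of all the sets $\mathcal G_{ks}(x)$, with elements $y'=(y'_{ks})$.
- $\mathcal Z$: The set of pairs $z=(x,y')$ with $x\in\mathcal X$ and $y'\in\mathcal Y'(x)$.

Thus $y'$ holds one copy of $y_k$ for each possible right-hand side of block $k$, and $w(u)$ selects one copy per block. Put

$$F(z,w)=c_1^\intercal x+\sum_{k\in\mathcal K}\sum_{s\in\mathcal S_k}c_{2k}^\intercal y'_{ks}w_{ks},\qquad \Phi(z)=\max_{w\in\mathcal W}F(z,w).$$

The single-stage problem is

$$\text{(P4)}\qquad \min_{z\in\mathcal Z}\Phi(z).$$

The next statement shows that (P1) and (P4) are equivalent. It collects Theorems 1 and 2 of HJPR, whose construction was inspired by Siddiq (2013). We prove it in EC.1 for completeness and claim no new idea there.

**THEOREM 1.** *A point $x\in\mathcal X$ is feasible in (P1) if and only if $\mathcal Y'(x)\neq\emptyset$. For such a point,*

$$c_1^\intercal x+\max_{u\in\mathcal U}\inf_{y\in\mathcal Y(x,u)}\sum_{k\in\mathcal K}c_{2k}^\intercal y_k=\max_{w\in\mathcal W}\inf_{y'\in\mathcal Y'(x)}F((x,y'),w)=\inf_{y'\in\mathcal Y'(x)}\Phi(x,y').\tag{1}$$

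*Moreover, $y'\in\mathcal Y'(x)$ minimizes $F((x,\cdot),w(u))$ if and only if the copies selected by $w(u)$ form an optimal recourse for $u$.*

From now on we use only that $\mathcal W$ is finite and that $F$ is real-valued.

## 4. Benders algorithm

We assume, as the statement of the convergence theorem presupposes, that the optimal value $Opt$ of (P4) is finite. We also assume that each call to the solver returns a feasible solution, its *incumbent*, together with a valid bound on the optimal value of the problem it was given. The subproblem and the master problem of iteration $i$ are

$$(\text{SP}_i)\qquad O_i=\max_{w\in\mathcal W}F(z_{i-1},w),$$

$$(\text{MP}_i)\qquad \min_{z\in\mathcal Z,\ \theta}\ \big\{\theta \ \big|\ \theta\ge F(z,w^h)\text{ for }h=1,\dots,i,\quad LB_{i-1}\le\theta\le UB_i\big\}.$$

The two bounds on $\theta$ are constraints (30)–(31) of HJPR.

**Algorithm 1.** Benders algorithm

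1. Choose any $z_0\in\mathcal Z$. Set $LB_0=\theta_0=-\infty$, $UB_0=+\infty$ and $i=1$.
2. Run the solver on $(\text{SP}_i)$. Let $w^i$ be its incumbent, with value $L_i=F(z_{i-1},w^i)\le O_i$. Let $UB_i$ be the smaller of $UB_{i-1}$ and the solver's upper bound.
3. Run the solver on $(\text{MP}_i)$. Let $(z_i,\theta_i)$ be its incumbent. Let $LB_i$ be the larger of $LB_{i-1}$ and the solver's lower bound.
4. If $LB_i\ge UB_i$, stop. Otherwise increase $i$ by one and return to Line 2.

HJPR also allow a gap tolerance and an overall time limit in the last line. These can only shorten a run.

**Observation 1.** *In every iteration $i$,*

$$Opt\le O_i\qquad\text{and}\qquad LB_i\le Opt\le UB_i.\tag{2}$$

*Hence, when Algorithm 1 stops, the solution that supplied the best upper bound is optimal.*

*Proof.* We have $O_h=\Phi(z_{h-1})\ge Opt$ for all $h$, so $UB_i\ge Opt$. The set $\{z\in\mathcal Z\mid\Phi(z)\le UB_i\}$ contains one of $z_0,\dots,z_{i-1}$, so $\Phi$ has infimum $Opt$ on it. If $LB_{i-1}\le Opt$, each of its points gives a feasible solution $(z,\Phi(z))$ of $(\text{MP}_i)$. Thus $LB_i\le Opt$ by induction. □

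## 5. Stopping conditions

Fix $\varepsilon>0$. The stopping conditions of HJPR guarantee the following in every iteration $i$.

**(S)** Either $(\text{SP}_i)$ is solved to optimality, so that $UB_i\le O_i=L_i$, or it stops with $L_i\ge\theta_{i-1}+\varepsilon$.

**(M)** Either $(\text{MP}_i)$ is solved to optimality, so that $LB_i=\theta_i$, or it stops with $\theta_i\le L_i-\varepsilon$.

HJPR let the solver continue for a fixed time after the margin is first reached. This can only improve the incumbent, so (S) and (M) still hold.

Call iteration $i$ *repeated* if $w^i\in\{w^1,\dots,w^{i-1}\}$, and *new* otherwise. Call it *closing* if $UB_i\le LB_{i-1}$, that is, if its subproblem alone closes the gap. A closing iteration is necessarily the last one, and its master problem is superfluous. The bounds involve the following quantities.

- $N$: The number of iterations that are not closing.
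- $n'$: The number of new iterations, so that $n'\le|\mathcal W|$.
- $f(j)$: The $j$-th new iteration, so that $f(1)=1$.
- $I_i$: Equal to 1 if iteration $i$ takes place and is repeated, and 0 otherwise. A product with a factor $I_i=0$ is read as 0.
- $g(1)$: The first repeated iteration.
- $q$: The integer $\lfloor (O_{g(1)}-Opt)/\varepsilon\rfloor$, or 0 if no iteration is repeated.

The algorithm converges in $N$ iterations in the following sense. By the end of iteration $N$ it has generated an optimal solution and $LB_N=Opt$, and at most one more subproblem is needed to confirm this. The total number $T$ of iterations is therefore $N$ or $N+1$.

HJPR do not spell out this convention, but their proof in EC.9 adds up the iterations that follow the first one, which is $T-1$. Since $N\ge T-1$, a bound on $N$ is at least as strong. Proposition 1 below shows that $N$ cannot be replaced by $T$.

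**THEOREM 2** (Theorem 4 of HJPR). *Under the assumptions of Section 4, every run of Algorithm 1 that satisfies (S) and (M) stops with an optimal solution, and*

$$N\ \le\ \sum_{j=1}^{n'}\left(1+\left(\left\lfloor\frac{O_{f(j)+1}-Opt}{\varepsilon}\right\rfloor+1\right)I_{f(j)+1}\right)\ \le\ |\mathcal W|\,(q+2).\tag{3}$$

*Proof.* Let iteration $i$ be repeated. The cut for $w^i$ is already in $(\text{MP}_{i-1})$, so $L_i\le\theta_{i-1}\le UB_{i-1}$. This excludes the second alternative of (S), and hence

$$UB_i\le O_i\le\theta_{i-1}\le UB_{i-1}.\tag{4}$$

If in addition $i$ is not closing, then $LB_{i-1}<UB_i\le\theta_{i-1}$. This excludes the first alternative of (M) in iteration $i-1$, and hence

$$O_i\le\theta_{i-1}\le L_{i-1}-\varepsilon\le O_{i-1}-\varepsilon.\tag{5}$$

Now suppose that the $r\ge1$ iterations directly after $f(j)$ are repeated and not closing. Then $I_{f(j)+1}=1$, and (2) and (5) give

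$$Opt\le O_{f(j)+r}\le O_{f(j)+1}-(r-1)\varepsilon .$$

So $1+r$ is at most the $j$-th summand in (3), as is also true for $r=0$. Summing over $j$ proves the first inequality. In particular the algorithm stops, with an optimal solution by Observation 1.

Finally, since $UB_i$ never increases, (4) gives

$$O_i\le UB_{i-1}\le UB_h\le O_h\qquad\text{for all repeated iterations } h<i.\tag{6}$$

Taking $h=g(1)$ shows that each of the $n'\le|\mathcal W|$ summands is at most $q+2$. □

The bounds in (3) allow the descent to start afresh after each new vector. By (6) it never does, which gives a better bound.

**COROLLARY 1.** *Under the hypotheses of Theorem 2, $N\le 2n'+q\le 2|\mathcal W|+q$.*

*Proof.* At most $2n'$ iterations are new or directly follow a new one. Every other iteration counted by $N$ is repeated and has a repeated predecessor. Along the repeated iterations, the values $O_i$ start at $O_{g(1)}$, never increase by (6), and never go below $Opt$. By (5), they fall by at least $\varepsilon$ at each of these other iterations, so there are at most $q$ of them. □

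In particular, $T\le 2|\mathcal W|+q+1$. This is at most $|\mathcal W|(q+2)$ whenever $|\mathcal W|\ge2$ and $q\ge1$. The next result, proved in EC.2, shows that Corollary 1 is sharp.

**PROPOSITION 1.** *Let $m\ge2$ and $p\ge0$ be integers, and let $\varepsilon=2$. There is an instance of (P1) with $|\mathcal W|=m$, and a run satisfying (S) and (M) from the initial solution prescribed by HJPR, such that*

$$q=p,\qquad N=2m+p,\qquad T=N+1.$$

*For $p=0$, both bounds in (3) equal $2m$, while $T=2m+1$.*

## 6. Conclusion

The convergence theorem of HJPR follows from one fact: if a scenario is repeated and the gap stays open, the worst-case cost has just fallen by at least $\varepsilon$. This fact holds whatever the size of the gap. For finitely many scenarios and a finite optimal value, it gives both original bounds and the sharp bound $2|\mathcal W|+q$, each apart from one closing iteration. The argument uses neither linearity nor the block structure, so it applies to any such min-max problem solved by Algorithm 1 under (S) and (M).

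# Electronic Companion

## EC.1. Proof of Theorem 1

The set $\mathcal Y(x,u)$ is the product of those $\mathcal G_{ks}(x)$ with $w_{ks}(u)=1$, and every $\mathcal G_{ks}(x)$ occurs for some $u$. So $x$ is feasible exactly when all these sets are nonempty, that is, when $\mathcal Y'(x)\ne\emptyset$.

For such an $x$, keeping only the copies selected by $w(u)$ maps $\mathcal Y'(x)$ onto $\mathcal Y(x,u)$, and the total cost of $x$ with the resulting recourse is $F((x,y'),w(u))$. This proves the first equality in (1) and the last assertion of the theorem.

For the second equality, choose a sequence in $\mathcal Y'(x)$ whose $(k,s)$ component is a minimizing sequence for $c_{2k}^\intercal y_k$ over $\mathcal G_{ks}(x)$, for every $k$ and $s$. Along it, $F((x,y'),w)$ tends to its infimum over $y'$, possibly $-\infty$, for all $w\in\mathcal W$ at once. As $\mathcal W$ is finite, $\Phi(x,y')$ tends to the middle term of (1). So the right-hand term is at most the middle one. The reverse inequality follows from $\Phi(z)\ge F(z,w)$. □

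## EC.2. Proof of Proposition 1

**The instance.** Put $d=2p+3$ and $M=2d+2$. There is one first-stage variable $x\in\{0,1\}$, with cost $(M+d)x$. There are $m$ blocks. Block $k$ has one integer variable $y_k\ge0$ of unit cost and the constraint $y_k\ge M(u_k-x)$. The uncertainty set is

$$\mathcal U=\Big\{u\in\{0,1\}^m\ \Big|\ 1\le\sum_k u_k\le 3/2\Big\}.$$

It consists of the unit vectors $\mathbf e_1,\dots,\mathbf e_m$, which we call scenarios $1,\dots,m$, and $|\mathcal W|=m$. Write $y'_{k0}$ and $y'_{k1}$ for the copies of $y_k$ that correspond to $u_k=0$ and $u_k=1$.

Every $z\in\mathcal Z$ costs at least $M$ in every scenario. Define its *excess* $v(z)$ by $v_k(z)=F(z,w(\mathbf e_k))-M$. Every nonnegative integer vector $v$ is an excess: take $x=0$, $y'_{k0}=0$ and $y'_{k1}=M+v_k$. Hence $Opt=M$, and every master problem has optimal value $M$.

**The initial solution.** HJPR obtain $z_0$ by solving (P4) with the inner maximization replaced by its linear programming relaxation. Here this means minimizing over $\mathcal Z$ the function

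$$(M+d)x+\max\Big\{\sum_k\big(y'_{k1}u_k+y'_{k0}(1-u_k)\big)\ \Big|\ u\in[0,1]^m,\ 1\le\sum_ku_k\le3/2\Big\}.$$

For $x=0$, the point $u=\mathbf e_1+\mathbf e_2/2$ shows that the value is at least $3M/2>M+d$. So the unique minimizer is $x=1$, $y'=0$. Its excess is $v(z_0)=d\mathbf 1$, where $\mathbf 1$ is the all-ones vector.

**The run.** Solve every subproblem to optimality, breaking ties in favor of scenario 1. Then (S) holds. Let every master problem report the lower bound $M$ and return the incumbent given in Table EC.1.

**Table EC.1.** A run that attains the bound of Corollary 1.

| Iteration $i$ | Scenario found | $L_i-M$ | $v(z_i)$ | $\theta_i-M$ |
|---|---|---|---|---|
| $2j-1$, for $1\le j\le m$ | $j$ | $d$ | $(d-2)\mathbf 1$ | $d-2$ |
| $2j$, for $1\le j<m$ | $1$ | $d-2$ | $d\,\mathbf e_{j+1}$ | $0$ |
| $2m+t$, for $0\le t<p$ | $1$ | $d-2-2t$ | $(d-4-2t)\mathbf 1$ | $d-4-2t$ |
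| $2m+p$ | $1$ | $1$ | $0$ | $0$ |
| $2m+p+1$ | $1$ | $0$ | $0$ | $0$ |

In each iteration, $L_i-M$ is the largest entry of $v(z_{i-1})$, as required. Each incumbent satisfies the cuts generated so far; for the second row, note that scenario $j+1$ has not yet appeared. Each also satisfies $M\le\theta_i\le\min_{h\le i}L_h=UB_i$. In the first and third rows $\theta_i=L_i-2$, and in the other rows the master problem is solved to optimality. So (M) holds.

For $i\le 2m+p$ we have $UB_i\ge M+1>LB_i$, and iteration $2m+p+1$ is closing. Hence $N=2m+p$ and $T=N+1$. Also $g(1)=2$ and $O_2-Opt=2p+1$, so $q=p$.

Finally, let $p=0$. Then $n'=m$, and for every $j$ the iteration $f(j)+1=2j$ is repeated, with $O_{2j}-Opt=1$. Each summand in (3) equals 2, so both bounds equal $2m$. □
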